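# Optimal control of the bidomain system: First-order optimality conditions by exact penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality conditions of Kunisch and Wagner for the bidomain equations with three two-variable ionic models. The adjoint system and the variational inequality follow from one energy estimate and the minimax theorem. This holds for all square integrable initial values, provided that the objective is differentiable at the minimizer. That proviso is tacit in the original and cannot be dropped. If the gradient of the objective lies in $L^4(L^2)$, the first multiplier lies in $L^4(W^{1,2})$ away from $t=0$, and up to $t=0$ if the initial potential belongs to $W^{1,2}$. For general initial potentials in $L^2$, the last property is left open.

## 1. Introduction.

This paper gives a simpler proof of the first-order necessary conditions in [Kunisch/Wagner 11], Theorem 5.2. On a bounded domain $\Omega\subset\mathbb R^3$ and a time interval $[0,T]$, consider the bidomain system

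$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}\big(M_i\nabla(\Phi_{tr}+\Phi_e)\big)=0,\tag{1.1}$$

$$-\operatorname{div}\big(M_i\nabla\Phi_{tr}+(M_i+M_e)\nabla\Phi_e\big)=I_e,\tag{1.2}$$

$$\partial_tW+G(\Phi_{tr},W)=0,\tag{1.3}$$

with no-flux boundary conditions and initial values $\Phi_{tr}(0)=\Phi_0$, $W(0)=W_0$. The unknowns are the transmembrane potential, the extracellular potential and a gating variable. The current $I_e$ ranges over a convex set $\mathcal C$, and the problem is

$$\text{(P)}\qquad F=\int_0^T\!\!\int_\Omega r(x,t,\Phi_{tr},\Phi_e,W)\,dx\,dt+\frac\mu2\int_0^T\!\!\int_\Omega I_e^2\,dx\,dt\longrightarrow\inf!\tag{1.4}$$

The cited theorem attaches to a weak local minimizer multipliers $P_1,P_2,P_3$ which satisfy an adjoint system and a variational inequality, with $P_1\in L^4[(0,T),W^{1,2}(\Omega)]$. Its proof first solves the adjoint system, by a-priori estimates and a Galerkin scheme. It then combines this solution with stability estimates from a preceding paper, within the framework of [Ito/Kunisch 08]. The journal version [Kunisch/Wagner 13] keeps this plan, and [Kunisch/Wagner 14] supplies corrections. Our comparisons refer to the report of 2011.

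Here neither the adjoint nor the linearized system has to be solved. We add a smooth function to the optimal state and estimate the distance of the sum from a true state by its residual. This gives a penalized inequality, and the minimax theorem turns it into the whole optimality system. A short level-set argument then gives the fourth-power integrability. The three ionic models are treated together. The only result on the bidomain system that we import is the existence of weak solutions from [Bourgault/Coudière/Pierre 09].

Our Theorem 4.1 differs from the printed statement in two respects.

1) We assume explicitly that the objective is differentiable at the minimizer. The original proof uses this in (5.36)–(5.37) of the report. Without it the theorem is false (Example 4.2).

2) We obtain $P_1\in L^4[(0,T),W^{1,2}(\Omega)]$ when the optimal $\Phi_{tr}$ lies in $L^4[(0,T),L^6(\Omega)]$, and we prove that it does so if $\Phi_0\in W^{1,2}(\Omega)$. For arbitrary $\Phi_0\in L^2(\Omega)$, we obtain all other conclusions, but the exponent 4 only on $(\tau,T)$ for every $\tau>0$. **On this point we fall short of the printed wording.** The original argument does not cover the missing case either. It rests on $\Phi_{tr}\in L^\infty[(0,T),W^{1,2}(\Omega)]$, see (4.24)–(4.25) of the report, and this forces $\Phi_0\in W^{1,2}(\Omega)$. The weaker property $\Phi_{tr}\in L^4[(0,T),W^{1,2}(\Omega)]$, asserted for $L^2$-data in [Kunisch/Wagner 14], Theorem 1.5, would close the gap, but it fails in general (Example 4.3).

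The tools have earlier sources. Passing from an error bound to an exact penalty, and from there to multipliers, goes back to [Clarke 83]. A penalty approach to elliptic problems with singular linearization is found in [Vexler 26], and [Christof 24] exploits monotonicity to bound difference quotients of states. Our Proposition 2.3 is a variant of [Kunisch/Wagner 14], Theorem 1.2. Lemma 2.4 combines the variational inequality for gradient flows [Brezis 73] with Riesz's rising sun argument and the Garsia–Neveu lemma [Dellacherie/Meyer 82]. Its linear, unperturbed case is contained in [de Simon 64]. For the gradient structure of the bidomain system, see [Belhachmi/Chill 18].

Section 2 contains the two estimates for weak solutions, and Section 3 makes (P) precise. In Section 4, we state and prove the optimality conditions and give the two examples.

**Notations.** We write $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$, and $V=W^{1,2}(\Omega)$. Further, $V_0$ is the subspace of $V$ with mean value zero, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $\Omega_T=\Omega\times(0,T)$. Bochner spaces over $(0,T)$ are abbreviated as $L^q[V]$, $C^0[H]$ etc., and a prime denotes the time derivative. States are written as $y=(u,v,w)=(\Phi_{tr},\Phi_e,W)$ and belong to the Hilbert space
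$$X=L^2[V\times V_0\times H].$$
The positive constants $c,C$ may change from line to line.

## 2. Weak solutions of the bidomain system.

### a) Data and ionic models.

**Assumptions 2.1. (Data)** *$\Omega$ is a bounded Lipschitz domain. The matrix functions $M_i,M_e$ are measurable and symmetric, with eigenvalues in $[\mu_1,\mu_2]\subset(0,\infty)$. The initial values $\Phi_0,W_0$ belong to $H$. With $0<a<1$ and $b,\varepsilon,\kappa>0$, one of the following models is chosen:*

| Model | $I_{ion}(\varphi,w)$ | $G(\varphi,w)$ |
|---|---|---|
| Rogers–McCulloch | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| FitzHugh–Nagumo ($b=1$) | $\varphi(\varphi-a)(\varphi-1)+w$ | $\varepsilon w-\varepsilon\kappa\varphi$ |
| linearized Aliev–Panfilov | $b\varphi(\varphi-a)(\varphi-1)+\varphi w$ | $\varepsilon w-\varepsilon\kappa((a+1)\varphi-\varphi^2)$ |

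The estimates use only that
$$I_{ion}=b\varphi^3+k(\varphi,w),\qquad G=\varepsilon w+g(\varphi),\tag{2.1}$$
where $k$ is a linear combination of $\varphi^2,\varphi w,\varphi,w$, and $g$ is a linear combination of $\varphi^2,\varphi$.

### b) Weak formulation.

For pairs or triples $y=(u,v,\dots)$ and $z=(z_1,z_2,\dots)$, define the symmetric form
$$B(y,z)=\int_\Omega\Big(\nabla(z_1+z_2)^{\mathrm T}M_i\nabla(u+v)+\nabla z_2^{\mathrm T}M_e\nabla v\Big)dx.$$
Ellipticity and Poincaré's inequality give
$$B(z,z)+\|z_1\|_2^2\geqslant c\,\big(\|z_1\|_V^2+\|z_2\|_V^2\big)\qquad\forall\,(z_1,z_2)\in V\times V_0.\tag{2.2}$$

Let $\mathcal Y$ be the set of all $y\in X$ with
$$u\in C^0[H]\cap L^4(\Omega_T),\quad u'\in L^2[V^*]+L^{4/3}(\Omega_T),\quad w\in W^{1,2}[H],$$
and $u(0)=\Phi_0$, $w(0)=W_0$. For $y\in\mathcal Y$ and almost all $t$, let $E(y)(t)$ be the functional
$$z\longmapsto\langle u',z_1\rangle+(w',z_3)+B(y,z)+\int_\Omega\big(I_{ion}(u,w)z_1+G(u,w)z_3\big)dx$$
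on $V\times V_0\times H$. A *weak solution* of (1.1)–(1.3) is an element $y\in\mathcal Y$ with $E(y)=(0,I_e,0)$. This agrees with [Kunisch/Wagner 11], Definition 2.2: the conditions on $u'$ and $w'$ follow from the equations, because $I_{ion}(u,w)\in L^{4/3}(\Omega_T)$ and $G(u,w)\in L^2(\Omega_T)$.

**Theorem 2.2. (Existence; [Bourgault/Coudière/Pierre 09], Theorem 30)** *Under Assumptions 2.1, a weak solution exists for every $I_e\in L^2(\Omega_T)$ with $\int_\Omega I_e(x,t)\,dx=0$ for almost all $t$.*

We need two standard facts. The first is the *chain rule*. Let $u\in L^2[V]\cap L^\infty[H]$ and $u'\in L^2[V^*]+L^1[H]$; if $u\in L^4(\Omega_T)$, then $u'$ may contain a further summand from $L^{4/3}(\Omega_T)$. Then $u\in C^0[H]$, and $\|u\|_2^2$ is absolutely continuous with derivative $2\langle u',u\rangle$. This follows as usual by mollification in time.

Secondly, the imbedding $V\subset L^6(\Omega)$ gives
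$$\|\phi\psi\|_{V^*}\leqslant C\|\phi\|_2\|\psi\|_3\leqslant C\|\phi\|_2\|\psi\|_2^{1/2}\|\psi\|_V^{1/2}.$$
Consequently,
$$\phi\in L^\infty[H],\quad\psi\in L^\infty[H]\cap L^2[V]\quad\Longrightarrow\quad\phi\psi\in L^4[V^*].\tag{2.3}$$

### c) The stability estimate.

For $z\in X$ and $f\in X^*$, put
$$\|z\|_{en}^2=\|z\|_X^2+\operatorname*{ess\,sup}_t\big(\|z_1(t)\|_2^2+\|z_3(t)\|_2^2\big),$$
$$\mathcal K=\{z\in X:\|z\|_{en}\leqslant1\},\qquad N(f)=\max_{P\in\mathcal K}\langle f,P\rangle.$$
The set $\mathcal K$ is bounded, closed and convex in $X$, hence weakly compact. $N$ is a seminorm with $N(f)\leqslant\|f\|_{X^*}$.

**Proposition 2.3. (Stability with respect to the residual)** *Under Assumptions 2.1, for every $\rho>0$ there is a constant $C_\rho$ with the following property. If $y,\tilde y\in\mathcal Y$, $\|\tilde w\|_{C^0[H]}\leqslant\rho$ and $f=E(y)-E(\tilde y)\in X^*$, then*
$$\|y-\tilde y\|_{en}\leqslant C_\rho\,N(f).\tag{2.4}$$

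**Proof.** Let $z=y-\tilde y$. We have $(u^3-\tilde u^3)z_1\geqslant\frac12(u^2+\tilde u^2)z_1^2$ and $uw-\tilde u\tilde w=uz_3+\tilde wz_1$. Hence (2.1) and Young's inequality give, pointwise,
$$\begin{aligned}&\big(I_{ion}(u,w)-I_{ion}(\tilde u,\tilde w)\big)z_1+\big(G(u,w)-G(\tilde u,\tilde w)\big)z_3\\&\quad\geqslant\tfrac b2(u^2+\tilde u^2)z_1^2-C(1+|u|+|\tilde u|)\,|z_1|\,(|z_1|+|z_3|)-C|\tilde w|z_1^2\\&\quad\geqslant-C(z_1^2+z_3^2)-C|\tilde w|z_1^2.\end{aligned}$$
Since $V\subset L^4(\Omega)$ is compact, for every $\delta>0$ we have
$$\int_\Omega|\tilde w|z_1^2\,dx\leqslant\rho\|z_1\|_4^2\leqslant\delta\|z_1\|_V^2+C_{\delta,\rho}\|z_1\|_2^2.$$
Put $q=\|z_1\|_2^2+\|z_3\|_2^2$, so that $q(0)=0$. Apply $f(t)$ to $z(t)$ and choose $\delta$ small. The chain rule and (2.2) yield
$$q'+c\,\|z\|_{V\times V_0\times H}^2\leqslant Cq+2\langle f(t),z(t)\rangle.$$
For $\tau\leqslant T$, multiply by $\theta(t)=\exp(-Ct)\,\mathbb 1_{(0,\tau)}(t)$ and integrate. As $0\leqslant\theta\leqslant1$, we get
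$$\exp(-CT)\Big(q(\tau)+c\int_0^\tau\|z\|_{V\times V_0\times H}^2\,dt\Big)\leqslant2\langle f,\theta z\rangle\leqslant2N(f)\,\|z\|_{en}.$$
Since $\tau$ is arbitrary, $\|z\|_{en}^2\leqslant C_\rho N(f)\|z\|_{en}$. ∎

### d) Fourth-power integrability in time.

The next lemma will be applied to the state and to the multiplier. In its statement and proof, $U=V\times V_0$, and Bochner spaces are taken over $(\tau,T)$ for a fixed $\tau\in[0,T)$.

**Lemma 2.4. (Gain of integrability)** *Let $\beta\geqslant0$, $(u,v)\in L^2[U]$, $u\in L^\infty[H]\cap W^{1,1}[V^*]$ and $\beta u\in L^4[L^4(\Omega)]$. Suppose that $u(\tau)\in V$ and that, for almost all $t$,*
$$\langle u',z_1\rangle+B\big((u,v),z\big)+\int_\Omega(\beta u^3+n)\,z_1\,dx=\langle f,z\rangle\qquad\forall\,z\in U.\tag{2.5}$$
*Here $f\in L^4[U^*]$, and $n\in L^1[H]$ obeys $\|n(t)\|_2\leqslant m(t)\|u(t)\|_V$ with some $m\in L^2(\tau,T)$. Then $u\in L^4[V]$.*

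**Proof.** Add $(u,z_1)$ to both sides of (2.5). The new right-hand side, again called $f$, still lies in $L^4[U^*]$. By (2.2), $B$ turns into a scalar product on $U$ whose norm $|\cdot|$ is equivalent to the usual one. Let $|\cdot|_*$ be the dual norm, and define
$$\Psi(\xi)=\min_{\chi\in V_0}\tfrac12|(\xi,\chi)|^2+\tfrac\beta4\|\xi\|_4^4\quad(\xi\in V),\qquad\Psi=+\infty\ \text{ on }H\setminus V.$$
Then $\Psi(\xi)\geqslant c\|\xi\|_V^2$. The sublevel sets of $\Psi$ are bounded, closed and convex in $V$, hence closed in $H$. Since $u\in C^0[H]$ by the chain rule, the integrable function $e(t)=\Psi(u(t))$ is lower semicontinuous. It suffices to show that $e\in L^2(\tau,T)$.

• **Step 1.** *An estimate on the level sets.* For $\lambda\geqslant e(\tau)$, the set $O_\lambda=\{t\in(\tau,T):e(t)>\lambda\}$ is open. Let $S=(t_0,t_1)$ be one of its components. Then $e(t_0)\leqslant\lambda$. Put $\bar u=u(t_0)\in V$, and let $\bar v$ attain the minimum in $\Psi(\bar u)$.

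Insert $z=(u-\bar u,v-\bar v)$ into the equation. The scalar product of $(u,v)$ and $z$ equals $\frac12|(u,v)|^2-\frac12|(\bar u,\bar v)|^2+\frac12|z|^2$. Moreover, $u^3(u-\bar u)\geqslant\frac14(u^4-\bar u^4)$ and $\langle f,z\rangle\leqslant\frac12|f|_*^2+\frac12|z|^2$. Therefore
$$\frac12\frac d{dt}\|u-\bar u\|_2^2+(e-\lambda)\leqslant\frac12|f|_*^2+\|n\|_2\|u-\bar u\|_2.$$
Let $d=\sup_S\|u-\bar u\|_2$. Since $e>\lambda$ on $S$, integration from $t_0$ bounds both $\frac12d^2$ and $\int_S(e-\lambda)\,dt$ by $\frac12\int_S|f|_*^2\,dt+d\int_S\|n\|_2\,dt$. Adding these two bounds and absorbing $d$ by Young's inequality, we find
$$\int_S(e-\lambda)\,dt\leqslant\int_S|f|_*^2\,dt+2\Big(\int_S\|n\|_2\,dt\Big)^2\leqslant\int_S|f|_*^2\,dt+C\int_Sm^2\,dt\int_Se\,dt.$$
The measure of $O_\lambda$ tends to zero as $\lambda\to\infty$. So there is $\lambda_0\geqslant e(\tau)$ with $C\int_{O_{\lambda_0}}m^2\,dt\leqslant\frac14$. Summation over the components gives
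$$\int_{O_\lambda}\big(\tfrac34e-\lambda\big)\,dt\leqslant\int_{O_\lambda}|f|_*^2\,dt\qquad\forall\,\lambda\geqslant\lambda_0.\tag{2.6}$$

• **Step 2.** *Integration over the levels.* Fix $\lambda_1>\lambda_0$ and put $\sigma=(\min(e,\lambda_1)-\lambda_0)^+$. Integrating (2.6) over $\lambda\in(\lambda_0,\lambda_1)$, we obtain
$$\int_\tau^T\sigma\big(\tfrac34e-\lambda_0-\tfrac12\sigma\big)\,dt\leqslant\int_\tau^T\sigma\,|f|_*^2\,dt.$$
Where $\sigma>0$, we have $e\geqslant\lambda_0+\sigma$. Thus $\int\sigma^2\,dt\leqslant\int\sigma\,(4|f|_*^2+\lambda_0)\,dt$. By the Cauchy–Schwarz inequality, $\sigma$ is bounded in $L^2(\tau,T)$ independently of $\lambda_1$. Letting $\lambda_1\to\infty$ gives $e\in L^2(\tau,T)$. ∎

**Corollary 2.5. (Regularity of the state)** *Under Assumptions 2.1, let $y$ be a weak solution with $I_e\in L^4[H]$. Then $u\in L^4[(\tau,T),V]$ for every $\tau\in(0,T)$, and also for $\tau=0$ if $\Phi_0\in V$.*

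**Proof.** By (2.3), $k(u,w)\in L^4[V^*]$. So Lemma 2.4 applies with $\beta=b$, $n=0$ and $f=(-k(u,w),I_e)$ whenever $u(\tau)\in V$. This is the case for almost all $\tau$, and for $\tau=0$ if $\Phi_0\in V$. ∎

## 3. The optimal control problem.

Fix $\mu,R>0$ and a subdomain $\Omega_{con}\subseteq\Omega$, and put
$$QI=I-\mathbb 1_{\Omega_{con}}\frac1{|\Omega_{con}|}\int_{\Omega_{con}}I\,dx,$$
$$\mathcal C=\big\{QI:\ I\in L^\infty(\Omega_T),\ |I|\leqslant R,\ I=0\text{ outside }\Omega_{con}\times(0,T)\big\}.$$
The set $\mathcal C$ is convex. Its elements are bounded, vanish outside $\Omega_{con}$ and have spatial mean zero.

A pair $(y,I_e)$ is *feasible* if $I_e\in\mathcal C$ and $y$ is a corresponding weak solution. A feasible pair $(\hat y,\hat I_e)$ is a *weak local minimizer* if it minimizes $F$ among the feasible pairs in some neighborhood in $X\times L^\infty[H]$.

The integrand $r(x,t,\varphi,\eta,w)$ is measurable in $(x,t)$ and continuously differentiable in $(\varphi,\eta,w)$. Let $J(y)$ be the first integral in (1.4). From now on, $r_\varphi,r_\eta,r_w$ and $I_\varphi,I_w,G_\varphi,G_w$ denote the partial derivatives of $r$, $I_{ion}$ and $G$, evaluated along $\hat y=(\hat u,\hat v,\hat w)$.

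**Assumption 3.1. (Differentiability of the objective)** *$J(\hat y)$ is finite, $j=(r_\varphi,r_\eta,r_w)$ belongs to $L^2(\Omega_T)^3$, and*
$$J(\hat y+z)=J(\hat y)+\langle j,z\rangle+o(\|z\|_X)\qquad\text{as }z\to0\text{ in }X.$$

This holds, for instance, for tracking functionals with square integrable targets.

## 4. Necessary optimality conditions.

### a) Statement of the theorem.

**Theorem 4.1. (First-order necessary optimality conditions)** *Under Assumptions 2.1, let $(\hat y,\hat I_e)$ be a weak local minimizer of* (P) *at which Assumption 3.1 holds.*

*1) There are multipliers $(P_1,P_2,P_3)\in X$ with $P_1\in L^\infty[H]\cap W^{1,1}[V^*]$, $P_3\in W^{1,1}[H]$ and $P_1(T)=P_3(T)=0$ such that, for almost all $t$,*
$$\langle-P_1'+I_\varphi P_1+G_\varphi P_3,\psi\rangle+\int_\Omega\nabla\psi^{\mathrm T}M_i\nabla(P_1+P_2)\,dx=-(r_\varphi,\psi)\quad\forall\,\psi\in V,\tag{4.1}$$
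$$\int_\Omega\nabla\psi^{\mathrm T}\big(M_i\nabla P_1+(M_i+M_e)\nabla P_2\big)\,dx=-(r_\eta,\psi)\quad\forall\,\psi\in V_0,\tag{4.2}$$
$$-P_3'+I_wP_1+G_wP_3=-r_w,\tag{4.3}$$
*and such that*
$$\int_0^T\!\!\int_{\Omega_{con}}(\mu\hat I_e-QP_2)(I_e-\hat I_e)\,dx\,dt\geqslant0\qquad\forall\,I_e\in\mathcal C.\tag{4.4}$$

*2) Suppose in addition that $r_\varphi,r_\eta\in L^4[H]$. Then $P_1\in L^4[(\tau,T),V]$ for every $\tau\in(0,T)$. If $\Phi_0\in V$, or more generally if $\hat u\in L^4[L^6(\Omega)]$, then $P_1\in L^4[(0,T),V]$.*

Inserting test functions from $L^2[V]$, $L^2[V_0]$ and $L^2[H]$ into (4.1)–(4.3) and integrating in time gives the adjoint system (4.8)–(4.10) of [Kunisch/Wagner 11].

### b) Proof of the necessary optimality conditions.

We use the following case of the minimax theorem [Fan 53]. *Let $K$ be a nonempty, weakly compact, convex subset of a Hilbert space, and let $D$ be a nonempty convex subset of a vector space. If $\mathcal L:K\times D\to\mathbb R$ is affine in each argument and weakly continuous in the first, then $\max_K\inf_D\mathcal L=\inf_D\max_K\mathcal L$.*

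• **Step 1.** *Smooth variations of the state.* Let $\mathcal Z$ be the space of all $\zeta\in X\cap C^\infty(\overline{\Omega_T})^3$ with $\zeta_1(0)=\zeta_3(0)=0$. For $\zeta\in\mathcal Z$ and $P\in X$, put
$$\langle L\zeta,P\rangle=\int_0^T\!\Big(B(\zeta,P)+\int_\Omega\big((\zeta_1'+I_\varphi\zeta_1+I_w\zeta_3)P_1+(\zeta_3'+G_\varphi\zeta_1+G_w\zeta_3)P_3\big)dx\Big)dt.$$
The coefficients $I_\varphi,I_w,G_\varphi,G_w$ are bounded by $C(1+\hat u^2+|\hat w|)\in L^2(\Omega_T)$. Since $\zeta$ is smooth and bounded, $L\zeta\in X^*$.

For $0<s<1$, we have $\hat y+s\zeta\in\mathcal Y$. By (2.1), the Taylor remainders of $I_{ion}$ and $G$ are bounded pointwise by $C_\zeta s^2(1+|\hat u|)$. Hence
$$E(\hat y+s\zeta)=E(\hat y)+sL\zeta+O(s^2),\tag{4.5}$$
where the remainder is measured in $X^*$.

• **Step 2.** *The penalized inequality.* Fix $\zeta\in\mathcal Z$ and $I_e\in\mathcal C$. Put $h=I_e-\hat I_e$ and $\bar h=(0,h,0)\in X^*$. By Theorem 2.2, the control $\hat I_e+sh\in\mathcal C$ has a weak solution $y_s$, and $E(y_s)=E(\hat y)+s\bar h$.

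Apply Proposition 2.3 with $\rho=\|\hat w\|_{C^0[H]}+1$, first to $\tilde y=\hat y$ and then to $\tilde y=\hat y+s\zeta$. For small $s$, this and (4.5) give
$$\|y_s-\hat y\|_X=O(s),\qquad\|y_s-\hat y-s\zeta\|_X\leqslant C_\rho\,s\,N(L\zeta-\bar h)+O(s^2).$$
By the first estimate, local minimality and Assumption 3.1 imply
$$0\leqslant\langle j,y_s-\hat y\rangle+s\mu\int_0^T(\hat I_e,h)\,dt+o(s).$$
Insert the second estimate, divide by $s$ and let $s\to0$. With $\gamma=C_\rho\|j\|_{X^*}$, which depends neither on $\zeta$ nor on $I_e$, we arrive at
$$0\leqslant\langle j,\zeta\rangle+\mu\int_0^T(\hat I_e,h)\,dt+\gamma\,N(L\zeta-\bar h).\tag{4.6}$$

• **Step 3.** *The multipliers.* For $P\in\gamma\mathcal K$ and $(\zeta,I_e)\in\mathcal Z\times\mathcal C$, define
$$\mathcal L(P;\zeta,I_e)=\langle j,\zeta\rangle+\langle L\zeta,P\rangle+\int_0^T(\mu\hat I_e-P_2,\,I_e-\hat I_e)\,dt.$$
By the definition of $N$, (4.6) says that $\max_P\mathcal L(P;\zeta,I_e)\geqslant0$ for every $(\zeta,I_e)$. The minimax theorem provides a single $P\in\gamma\mathcal K$ with $\mathcal L(P;\zeta,I_e)\geqslant0$ for all $(\zeta,I_e)$. In particular, $P\in X$ and $P_1,P_3\in L^\infty[H]$.

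The choice $\zeta=0$ gives (4.4). Indeed, $I_e-\hat I_e$ vanishes outside $\Omega_{con}$ and has mean zero, so $P_2$ may be replaced by $QP_2$. The choice $I_e=\hat I_e$, with $\pm\zeta$, gives
$$\langle L\zeta,P\rangle=-\langle j,\zeta\rangle\qquad\forall\,\zeta\in\mathcal Z.\tag{4.7}$$

This is the adjoint system in integrated form. To see it, note that (2.1) and (2.3) imply
$$I_\varphi P_1+G_\varphi P_3=3b\hat u^2P_1+f_0\quad\text{with}\quad f_0\in L^4[V^*].\tag{4.8}$$
Further, $\|\hat u^2P_1\|_{6/5}\leqslant\|\hat u\|_6^2\|P_1\|_2$ and $\|\hat uP_1\|_2\leqslant C\|\hat u\|_V\|P_1\|_V$. So the terms without time derivative belong to $L^1[V^*]$ in (4.1) and to $L^1[H]$ in (4.3).

In (4.7), take one component of $\zeta$ equal to $\theta(t)\psi(x)$ and the others zero. Here $\theta,\psi$ are smooth, $\theta(0)=0$, and $\psi$ has mean zero in the case of the second component. As such $\psi$ are dense in $V$, $V_0$ and $H$, respectively, we obtain (4.1)–(4.3) with $P_1\in W^{1,1}[V^*]$ and $P_3\in W^{1,1}[H]$. Since $\theta(T)$ is arbitrary, $P_1(T)=P_3(T)=0$. This proves Part 1).

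• **Step 4.** *Integrability of $P_1$.* Let $\tau\in[0,T)$ be such that $\hat u\in L^4[(\tau,T),L^6(\Omega)]$. By Corollary 2.5, every $\tau>0$ qualifies, and so does $\tau=0$ if $\Phi_0\in V$.

Add (4.1) and (4.2), and reverse time on $(\tau,T)$. By (4.8), the pair $(P_1,P_2)$ then satisfies (2.5) with initial value $P_1(T)=0$ and with
$$\beta=0,\qquad n=3b\hat u^2P_1,\qquad f=-(f_0+r_\varphi,\ r_\eta)\in L^4[U^*].$$
Moreover, $\|n\|_2\leqslant C\|\hat u\|_6^2\,\|P_1\|_V$, and $\|\hat u\|_6^2\in L^2(\tau,T)$. Lemma 2.4 gives $P_1\in L^4[(\tau,T),V]$, which proves Part 2). ∎

### c) Two examples concerning the assumptions.

The examples are not needed for the proof. They explain the two differences listed in the introduction.

**Example 4.2. (Assumption 3.1 cannot be omitted)** Take the Rogers–McCulloch model with $\Omega_{con}=\Omega$ and $\Phi_0=W_0=0$. Choose $\omega\in V_0\setminus\{0\}$ with $|\omega|\leqslant1$, and let
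$$r=\omega(x)\,G(\varphi,w)+4\,G(\varphi,w)^2+\frac{5w^2}{w^2+(T-t)^2},$$
where the last term is zero for $t=T$. Then $r$ is smooth in $(\varphi,\eta,w)$, and $J$ is finite on $X$. At $\hat y=0$, the gradient $j=(-\varepsilon\kappa\omega,0,\varepsilon\omega)$ is bounded.

We claim that $(\hat y,\hat I_e)=(0,0)$ is a global minimizer. Along any feasible state, $G=-w'$. Fix $x$ with $\sigma=|w(x,T)|>0$. The time integral of the first term of $r$ is at least $-\sigma$.

- If $|w(x,t)|\leqslant\sigma/2$ for some $t\in[0,T]$ with $T-t\leqslant\sigma$, then $4\int_0^T(w')^2\,dt\geqslant\sigma$.
- Otherwise $\sigma<T$, because $w(x,0)=0$, and the last term of $r$ is at least $1$ on $(T-\sigma,T)$.

In both cases $\int_0^Tr\,dt\geqslant0$, and the same is clear if $\sigma=0$. Hence $F\geqslant0=F(0,0)$.

Thus all printed hypotheses of [Kunisch/Wagner 11], Theorem 5.2, hold. Suppose that multipliers exist. Since $\mathcal C=-\mathcal C$, (4.4) gives $P_2=0$, and then (4.2) gives $\nabla P_1=0$. Testing (4.1) with $\omega$ yields $(P_3(t),\omega)=-\|\omega\|_2^2$ for almost all $t$. But by (4.3), $P_3$ is continuous in time with $P_3(T)=0$, a contradiction.

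**Example 4.3. (The condition $u\in L^4[L^6(\Omega)]$ is not automatic)** Let $x_0\in\Omega$ and $\Phi_0=|x-x_0|^{-7/5}\in H$. Suppose that a weak solution with some $I_e\in\mathcal C$ satisfies $u\in L^4[L^6(\Omega)]$. Then the state equation gives $u'\in L^2[V^*]+L^{4/3}[H]$.

Take a nonzero, nonnegative $\psi\in C_c^\infty(\mathbb R^3)$, and put $\psi_\ell=\ell^{-3/2}\psi((x-x_0)/\ell)$ for small $\ell>0$. Then $\|\psi_\ell\|_2\leqslant C$, $\|\psi_\ell\|_{6/5}\leqslant C\ell$ and $\|\psi_\ell\|_V\leqslant C/\ell$. There is $t\in(0,\ell^3)$ with $\|u(t)\|_6\leqslant C\ell^{-3/4}$. Hence
$$c\,\ell^{1/10}=(\Phi_0,\psi_\ell)=(u(t),\psi_\ell)-\int_0^t\langle u',\psi_\ell\rangle\,ds\leqslant C\big(\ell^{1/4}+\ell^{1/2}+\ell^{3/4}\big),$$
which is false for small $\ell$. In particular, $u\notin L^4[V]$.

This example concerns the state only. It does not decide whether $P_1\in L^4[(0,T),V]$ holds for every $\Phi_0\in H$.
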